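# L∞ Layers and Order Statistics: a Short Proof of the Law of False Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear regression model with $q$ coefficients, fitted to $N\ge q+1$ observations by the $L_\infty$ criterion, comes with a layer that contains all of them. Garatti and Campi proved that the probability of a new observation falling outside this layer has the Beta distribution with parameters $q+1$ and $N-q$. Their assumptions are that the observations are independent with a common density, and that the regressors are linearly independent on every set of positive Lebesgue measure. We give a short proof under the same assumptions. One perturbation argument shows that the layer is unique and is fixed by the $q+1$ observations it touches. By symmetry, the probability of false prediction then has the same moments as the $(q+1)$-th smallest of $N$ independent uniform variables. No moment has to be evaluated, and neither Helly's theorem nor Haar's theorem is used.

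*Keywords:* $L_\infty$ regression; Probability of false prediction; Order statistics; Scenario approach.

## 1. INTRODUCTION

Let $f(x)=[f_1(x)\ \cdots\ f_q(x)]^T$ be a vector of measurable regressor functions of $x\in\mathbb R^p$. Let $(x_i,y_i)$, $i=1,2,\dots$, be independent observations drawn from a probability $\mathbf{Pr}$ that has a density on $\mathbb R^p\times\mathbb R$. For $\beta\in\mathbb R^q$, the $i$-th residual is

$$r_i(\beta):=y_i-f(x_i)^T\beta ,$$

and the $L_\infty$ regression problem on the first $n$ observations is

$$\mathrm P_n:\qquad \min_{\beta\in\mathbb R^q}\ \max_{i=1,\dots,n}|r_i(\beta)| .$$

We write $h_n$ for its optimal value and $\beta_n$ for its solution.

Suppose that $N$ observations are available, and set $\beta^*=\beta_N$, $h^*=h_N$. The *$L_\infty$ layer* is the set of pairs $(x,y)$ with $|y-f(x)^T\beta^*|\le h^*$. The prediction that a new observation will lie in the layer is false with probability

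$$\eta:=\mathbf{Pr}\{(x,y):\ |y-f(x)^T\beta^*|>h^*\}.$$

Being a function of the $N$ observations, $\eta$ is random. Garatti and Campi [2009] showed that, for $N\ge q+1$ and under a linear independence condition on the regressors, it has a Beta distribution that depends only on $N$ and $q$. A journal treatment is Garatti et al. [2019]; the comparisons below refer to the 2009 text.

Laws of this kind go back to the tolerance limits of Wilks [1941]. Campi and Garatti [2008] obtained the Beta law for fully supported convex programs by solving a moment problem, and Carè et al. [2015] found the joint law of the risks of the empirical costs in min-max programs. A finite-population counterpart, including the parallel with the smallest elements of a set of numbers, is in Gärtner and Welzl [2001].

Recently, Calafiore [2026, Theorem 4.1 and Corollary 4.5] gave a brief abstract derivation that covers both scenario programs and order statistics. It computes the moments by counting subsets and recognizes them as Beta moments. Its hypotheses include that the decision is determined by a distinguished subset of the data of fixed size. For $L_\infty$ layers this must still be proved, and it takes up much of the argument of Garatti and Campi [2009].

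### 1.1 Results of this paper

We prove the theorem of Garatti and Campi [2009] in full, including existence and uniqueness of the layer. The argument is simplified in two places.

1. *The geometry.* The 2009 proof works with points of support, that is, observations whose removal lowers the optimal value. It obtains uniqueness from Haar's theorem, eliminates the other observations one at a time, and bounds the number of points of support from below by interpolation and from above by Helly's theorem. We work with the observations that touch the boundary of the layer. A dimension count shows that there are at most $q+1$ of them. A single perturbation then gives the lower bound, uniqueness, and the fact that these observations fix the layer.

2. *The distribution.* The proofs of Garatti and Campi [2009] and Calafiore [2026] evaluate the moments of $1-\eta$, match them with Beta integrals, and relate the Beta law to a binomial sum. We need none of these calculations. Each moment is the probability that a uniformly random set of $q+1$ indexes lies in $\{1,\dots,N\}$, and the same description applies to a uniform order statistic. The binomial sum follows from the definition of that order statistic.

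Several ideas are borrowed. Reading the $k$-th moment through $k$ additional observations is taken from Garatti and Campi [2009], where equivalence (5) below appears in terms of points of support. Calafiore [2026] calls this property boundary equivalence and also verifies it for order statistics, whose law he deduces from the general formula; we use order statistics in the opposite direction. Perturbing a best approximation along a segment is a classical device of Chebyshev approximation, see Cheney [1999]. Our contribution is to combine these ideas so that the steps listed above drop out.

Like the earlier proofs, ours uses the following consequence of the Weierstrass approximation theorem (see Shiryaev [1996], Chapter II, §12). It is the only cited result on which the proof depends.

**Fact 1.** Two random variables with values in $[0,1]$ that have the same $k$-th moment for every $k=1,2,\dots$ have the same distribution. ∗

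## 2. MAIN RESULT

Section 2.1 contains the geometric part of the proof, and Section 3 the probabilistic part. The symbols $\mathbb P$ and $\mathbb E$ denote probability and expectation over all the random variables involved.

### 2.1 Existence, uniqueness and points of contact

The assumption on the regressors is that of Garatti and Campi [2009].

**Condition 1.** The $f_j$ are linearly independent on each set of positive Lebesgue measure. Equivalently, $\{x: f(x)^Tb=0\}$ has Lebesgue measure zero for every nonzero $b\in\mathbb R^q$. ∗

Since $x$ has a density, Condition 1 gives

$$\mathbf{Pr}\{f(x)^Tb=0\}=0\qquad\text{for every } b\ne0. \tag{1}$$

**Lemma 1.** Under Condition 1, the following hold with probability 1:

(a) any $q$ of the vectors $f(x_1),f(x_2),\dots$ are linearly independent;

(b) there is no $\beta$ for which $q+2$ of the residuals $r_1(\beta),r_2(\beta),\dots$ have the same absolute value. ∗

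**Proof.** There are countably many choices of indexes, so it suffices to treat the first $q$ in (a) and the first $q+2$ in (b).

(a) Let $j\le q$ and fix $x_1,\dots,x_{j-1}$. Some $b\neq0$ is orthogonal to $f(x_1),\dots,f(x_{j-1})$. By (1), $f(x_j)$ is almost surely not orthogonal to $b$, and so lies outside the span of these vectors.

(b) If the first $q+2$ residuals have absolute value $h$, then

$$y_i=f(x_i)^T\beta+s_ih,\qquad i=1,\dots,q+2,$$

for some signs $s_i=\pm1$. Fix the $x_i$ and the signs. As $(\beta,h)$ ranges over $\mathbb R^{q+1}$, the right-hand sides describe a proper subspace of $\mathbb R^{q+2}$. Thus, given the $x_i$, the vector $(y_1,\dots,y_{q+2})$ must lie in a finite union of proper subspaces. It has a conditional density, so this has probability zero. ∗

**Definition 1.** (contact set). The *contact set* of a solution $\beta$ of $\mathrm P_n$ is $\{i\le n:\ |r_i(\beta)|=h_n\}$. ∗

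A contact set is never empty, because $h_n$ is the largest of the $n$ absolute residuals of a solution.

**Proposition 1.** Let $n\ge q+1$ and suppose that (a) and (b) hold. Then $\mathrm P_n$ has a unique solution $\beta_n$, its contact set $C_n$ has exactly $q+1$ elements, and, for every $\gamma\in\mathbb R^q$,

$$|r_i(\gamma)|\le h_n\ \text{ for all } i\in C_n\quad\Longrightarrow\quad\gamma=\beta_n. \tag{2}$$

∗

**Proof.** The cost is continuous and, by (a), tends to infinity with $\|\beta\|$. Hence a solution exists.

Let $\beta$ be any solution and $C$ its contact set, and let $\gamma$ satisfy $|r_i(\gamma)|\le h_n$ for all $i\in C$. For $t\in(0,1)$, the vector $\beta'=(1-t)\beta+t\gamma$ has residuals

$$r_i(\beta')=(1-t)\,r_i(\beta)+t\,r_i(\gamma),\qquad i=1,\dots,n.$$

Take $t$ so small that those with $i\notin C$ stay strictly between $-h_n$ and $h_n$. For $i\in C$, $r_i(\beta')$ is a weighted average of an endpoint of $[-h_n,h_n]$ and a point of that interval. It therefore lies in the interval, and is an endpoint exactly when the two points coincide. So $\beta'$ is a solution, with contact set

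$$C'=\{i\in C:\ r_i(\gamma)=r_i(\beta)\}. \tag{3}$$

We use (3) twice. First, suppose that $|C|\le q$. Some index $i\le n$ is then outside $C$, so $h_n>0$. By (a), we can choose $\gamma$ with $r_i(\gamma)=0$ for all $i\in C$. This makes $C'$ empty, which is impossible. Thus the contact set of every solution has at least $q+1$ elements, and by (b) it has exactly $q+1$.

Second, take any $\gamma$ as above. Since $\beta'$ is a solution, $C'$ has $q+1$ elements. By (3), $f(x_i)^T(\gamma-\beta)=0$ for $q+1$ indexes, and (a) gives $\gamma=\beta$. Any solution can serve as $\gamma$, so this proves both uniqueness and (2). ∗

The quantities just defined are measurable. Indeed, $h_n$ is an infimum over rational $\beta$, and $\beta_n$ lies in a closed ball exactly when the infimum of the cost over a countable dense subset of that ball equals $h_n$.

### 2.2 Probability distribution of $\eta$

**Theorem 1.** (Garatti and Campi [2009]). Let the observations be independent with a common density, let Condition 1 hold, and let $N\ge q+1$. Then the $L_\infty$ layer is almost surely unique, and

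$$\mathbb P\{\eta\le z\}=\sum_{i=q+1}^{N}\binom Ni z^i(1-z)^{N-i},\qquad z\in[0,1]. \tag{4}$$

In particular, the distribution of $\eta$ is the same for all such densities and regressors. ∗

The right-hand side of (4), which is the Beta distribution function with parameters $q+1$ and $N-q$, is the probability that at least $q+1$ out of $N$ independent uniform points of $[0,1]$ fall in $[0,z]$. The theorem therefore says that $\eta$ is distributed as the $(q+1)$-th smallest of these points. We prove it in this form in Section 3.

### 2.3 An example

Take $q=1$ and $f_1\equiv1$. The layer is the strip between the smallest and the largest $y_i$, and these two observations form the contact set. Formula (4) becomes

$$\mathbb P\{\eta\le z\}=1-(1-z)^N-Nz(1-z)^{N-1},$$

the law found by Wilks [1941] for the probability mass outside the sample range.

The whole argument can be seen here. Additional observations all fall in the strip exactly when the smallest and the largest value of the enlarged sample occur among the first $N$. By symmetry, this is as likely as the two smallest values occurring among the first $N$. Hence the mass outside the range has the same moments as the mass below the second smallest value.

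The example also shows why contact sets are easier to handle than points of support. For the outputs $0,1,1$, only the first observation is of support. It does not determine the layer alone, and deleting one of the other two turns the remaining one into a point of support. A reduction to the points of support must therefore exclude such ties first. Property (b) excludes them, and it also bounds the size of the contact set, so Helly's theorem is no longer needed.

## 3. PROOF OF THE MAIN THEOREM

We work on the event of probability 1 where (a) and (b) hold, so that Proposition 1 applies for every $n\ge q+1$. In particular, the layer is unique.

Fix $k\ge1$ and let $n=N+k$. Let $A$ be the event that observations $N+1,\dots,n$ all lie in the layer built from the first $N$. Given the first $N$ observations, $A$ has probability $(1-\eta)^k$. We claim that

$$A\ \text{ occurs}\quad\Longleftrightarrow\quad C_n\subseteq\{1,\dots,N\}. \tag{5}$$

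Note that $h_N\le h_n$, since adding observations cannot lower the cost.

If $A$ occurs, then $\beta_N$ has cost $h_N$ in $\mathrm P_n$. Hence $h_n=h_N$, $\beta_n=\beta_N$ and $C_N\subseteq C_n$. Both sets have $q+1$ elements, so $C_n=C_N\subseteq\{1,\dots,N\}$.

Conversely, if $C_n\subseteq\{1,\dots,N\}$, then

$$|r_i(\beta_N)|\le h_N\le h_n\qquad\text{for all } i\in C_n .$$

By (2), $\beta_N=\beta_n$. The left-hand side is then $h_n$, so $h_N=h_n$ too. The two layers coincide, and $A$ occurs. This proves (5), whence

$$\mathbb E\big[(1-\eta)^k\big]=\mathbb P\big\{C_n\subseteq\{1,\dots,N\}\big\}. \tag{6}$$

Now let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$; they are almost surely distinct. Let $\xi$ be the $(q+1)$-th smallest of $u_1,\dots,u_N$, and let $D_n$ be the set of indexes of the $q+1$ smallest of $u_1,\dots,u_n$. The last $k$ variables all exceed $\xi$ exactly when $D_n\subseteq\{1,\dots,N\}$. Therefore

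$$\mathbb E\big[(1-\xi)^k\big]=\mathbb P\big\{D_n\subseteq\{1,\dots,N\}\big\}. \tag{7}$$

Permuting the $n$ observations preserves their joint distribution and relabels $C_n$ accordingly. Hence $C_n$ is uniformly distributed over the subsets of $\{1,\dots,n\}$ with $q+1$ elements. For the same reason, so is $D_n$. The right-hand sides of (6) and (7) are thus equal.

Since $k$ is arbitrary, Fact 1 shows that $1-\eta$ and $1-\xi$ have the same distribution. Consequently, for $z\in[0,1]$,

$$
\begin{aligned}
\mathbb P\{\eta\le z\}=\mathbb P\{\xi\le z\}
&=\mathbb P\{\text{at least } q+1 \text{ of } u_1,\dots,u_N \text{ lie in } [0,z]\}\\
&=\sum_{i=q+1}^{N}\binom Ni z^i(1-z)^{N-i}. \qquad\square
\end{aligned}
$$
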